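# On the Intersection of Contingent Cones under Pointwise and Marginal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the continuous linear maps $A$ between $L^2$-spaces over finite measures such that $T_{L\cap A^{-1}(K)}(x)=T_L(x)\cap A^{-1}(T_K(Ax))$ for all order intervals $L,K$ and all feasible $x$. The map that sends a density to its two marginals has this property whenever the reference law is absolutely continuous with respect to the product of its marginals. No constraint qualification is needed, and the feasible sets are polyhedric. For a product law and intervals $L$ of width at most one, we also prove an $L^1$ error bound with an absolute constant and the optimal exponent $1/2$. For a system of marginals on the unit cube, none of which is a marginal of another, the equality holds for all order intervals if and only if the system has at most two members.

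**Key Words.** Contingent cone, order interval, marginal constraints, polyhedric set, error bound, support function.

## 1. Introduction

Optimality conditions, viability conditions, and sensitivity formulas all require the contingent cone to a feasible set, and this set is usually given as an intersection. Let $X,Y$ be Hilbert spaces, $A\in\mathscr L(X,Y)$, and let $L\subset X$, $K\subset Y$ be closed and convex. Throughout, we write $C:=L\cap A^{-1}(K)$. One wants to know whether, at a point $x\in C$,

$$T_C(x)=T_L(x)\cap A^{-1}(T_K(Ax)).\tag{1}$$

This is true if $0\in\operatorname{int}(K-A(L))$; see Ref. 1. Křivan (Ref. 2) proved it without interiority, assuming that the support functions satisfy

$$\sigma_C(e)=\inf\{\sigma_L(e-A^*e')+\sigma_K(e')\mid \|e'\|\le c\|e\|\},\qquad e\in X,\tag{2}$$

for some $c>0$. Condition (2) implies the linear error bound

$$\operatorname{dist}(x,C)\le c\operatorname{dist}(Ax,K),\qquad x\in L.\tag{3}$$

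Such bounds were compared with (1), and with the existence of Lagrange multipliers, in Refs. 3–4.

These conditions miss some basic problems in function spaces. Let $X=L^2([0,1]^2)$, let $Ax$ be the pair of marginals of $x$, and let

$$L=\{x\mid 0\le x(s,t)\operatorname{sgn}(t-s)\le1\},\qquad K=\{0\}.\tag{4}$$

If $Ah=0$, then $\int h(s,t)(t-s)\,ds\,dt=0$. Hence $C=\{0\}$, and both sides of (1) equal $\{0\}$. However, (2) and (3) fail, and multipliers need not exist (Remark 3.1).

In this paper, we take $L$ and $K$ to be order intervals in $L^2$, and we ask for which maps $A$ no qualification is needed at all. Theorem 2.1 gives a necessary and sufficient condition for (1) to hold for all such intervals. It also shows that $C$ is then polyhedric, so that the projection on $C$ is directionally differentiable (Refs. 5–6).

Theorem 3.1 verifies the condition for two marginals. It covers every reference law that is absolutely continuous with respect to the product of its marginals, and many singular laws. For a product law, $L$ of width at most one, and bounded $e$, we show that (2) always holds in the supremum norm up to the error $2\|e\|_\infty/c$. Theorem 4.1 settles the question for all systems of marginals on the cube: two marginals are admissible, and three or more never are.

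For maps $A$ of finite rank, formula (1) and polyhedricity are known; see Ref. 7. For two marginals, earlier work uses additional hypotheses. Multipliers for transport with capacity constraints were obtained in Ref. 8 under strict feasibility. The tangent space of the statistical model with known marginals was used in Ref. 9 under a lower bound on the joint density. One special case of our results, Corollary 3.2(i) for absolutely continuous laws, can also be derived from the closedness theorem for sums of functions in Ref. 10.

Several ideas in the proofs have predecessors. Sign-preserving decompositions of vectors of a subspace go back to Ref. 11, and separation followed by exhaustion is used as in Ref. 12. The counting of level cuts in Lemma 3.1 is a measurable form of an argument for flows in finite graphs (Refs. 13–14). Differences between two and three marginals were found, for other questions, in Refs. 15–16.

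## 2. Main Result

Let $\mu$ be a finite measure and $H=L^2(\mu)$. Relations between functions are understood almost everywhere. By $\|\cdot\|_1$ and $\operatorname{dist}_1$, we denote the norm and the distance in $L^1$. An *order interval* is a nonempty set

$$M=\{x\in H\mid a\le x\le b\},$$

where $a,b$ are measurable functions with values in $[-\infty,\infty]$. Its *width* is the essential supremum of $b-a$.

For a closed convex set $D$ and $x\in D$, the contingent cone $T_D(x)$ is the closure of

$$R_D(x):=\bigcup_{t>0}t(D-x).$$

Its polar is the normal cone $N_D(x)$. The set $D$ is *polyhedric* if

$$T_D(x)\cap e^\perp=\operatorname{cl}(R_D(x)\cap e^\perp),\qquad x\in D,\quad e\in N_D(x).$$

By truncation and dominated convergence,

$$T_M(x)=\{h\in H\mid h\ge0\text{ on }\{x=a\},\ h\le0\text{ on }\{x=b\}\}.\tag{5}$$

For $h\in H$, let $[h]$ be the order interval of all functions lying between $0$ and $h$. It is weakly compact, and $\|k\|_1=\langle k,\operatorname{sgn}h\rangle$ for $k\in[h]$.

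**Definition 2.1.** Let $V\subset H$ be a closed subspace. A nonzero vector $h\in V$ is *fragile* if, for every $\epsilon>0$, there exists $g\in V^\perp$ such that

$$\int_{\{gh\le0\}}|h|\,d\mu<\epsilon.$$

Thus, the sign of a fragile vector is reproduced, on almost all of its support, by vectors orthogonal to $V$.

**Theorem 2.1.** For a closed subspace $V\subset H$, the following statements are equivalent:

(a) $T_{M\cap V}(x)=T_M(x)\cap V$ for every order interval $M$ and every $x\in M\cap V$;

(b) $V$ contains no fragile vector;

(c) for every $h\in V$ and every measurable $u>0$, the vector $h$ is a limit of vectors $k\in[h]\cap V$ for which $k/u$ is bounded.

If they hold, then $M\cap V$ is polyhedric for every order interval $M$.

The following lemma is needed here and again in Section 3.

**Lemma 2.1.** Let $r\in H$ and $[r]\cap V=\{0\}$. For every $\epsilon>0$, there exists $g\in V^\perp$ such that

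$$\int_{\{gr\le0\}}|r|\,d\mu<\epsilon.$$

**Proof.** The set

$$D:=\{k\in[r]\mid\|k\|_1\ge\epsilon\}$$

is convex, weakly compact, and disjoint from $V$. If it is empty, take $g=0$. Otherwise, let $g$ be the element of least norm in the orthogonal projection of $D$ on $V^\perp$. Then,

$$\langle g,k\rangle\ge\|g\|^2>0,\qquad k\in D.$$

The function $k=r1_{\{gr\le0\}}$ belongs to $[r]$ and satisfies $\langle g,k\rangle\le0$. Hence $k\notin D$, which is the assertion. □

**Proof of Theorem 2.1.** (a) ⇒ (b). Suppose that $h$ is fragile, and put $s=\operatorname{sgn}h$. Multiplying the vectors of Definition 2.1 by large constants, we obtain $g_n\in V^\perp$ with

$$\int_{\{g_ns<1\}}|h|\,d\mu<2^{-n}.$$

By the Borel–Cantelli lemma, at almost every point of $\{h\ne0\}$ we have $g_ns\ge1$ for all large $n$. Consequently,

$$G:=\sup_n\max(-g_ns,0)$$

is finite almost everywhere. Let $M:=[s/(1+G)]$. If $k\in M\cap V$, then $g_nk\ge-1$ and $\int g_nk\,d\mu=0$. Fatou's lemma gives

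$$\|k\|_1\le\int\liminf_n g_nk\,d\mu\le0.$$

Thus $M\cap V=\{0\}$, whereas $h\in T_M(0)\cap V$ by (5). This contradicts (a).

(b) ⇒ (c). Let $V_u$ be the linear space of all $k\in V$ for which $k/u$ is bounded. Put $r_0=h$. Given $r_{j-1}$, choose $k_j\in[r_{j-1}]\cap V_u$ such that

$$2\|k_j\|_1\ge\sup\{\|k\|_1\mid k\in[r_{j-1}]\cap V_u\},$$

and put $r_j=r_{j-1}-k_j$. By dominated convergence, $r_j$ tends in $H$ to some $r\in V$. Since $\sum_j\|k_j\|_1\le\|h\|_1$ and $[r]\subset[r_j]$ for every $j$, it follows that

$$[r]\cap V_u=\{0\}.$$

Hence, Lemma 2.1 applies to $r':=\min(|r|,u)\operatorname{sgn}r$. The functions $r$ and $r'$ have the same sign, and the finite measure $|r|\mu$ is absolutely continuous with respect to $|r'|\mu$. Therefore, $r$ is either zero or fragile. By (b), $r=0$, and the vectors $h-r_j\in[h]\cap V_u$ converge to $h$.

(c) ⇒ (a). Only the inclusion $\supset$ needs a proof. Let $h\in T_M(x)\cap V$. Put

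$$u=\min(1,b-x)\ \text{ on }\{h>0\},\qquad u=\min(1,x-a)\ \text{ on }\{h<0\},$$

and $u=1$ elsewhere. By (5), $u>0$. If $k\in[h]\cap V$ and $|k|\le nu$, then $x+k/n\in M\cap V$. So the approximating vectors in (c) belong to $R_{M\cap V}(x)$, and $h\in T_{M\cap V}(x)$.

Finally, assume (a)–(c), and let

$$e\in N_{M\cap V}(x),\qquad h\in T_{M\cap V}(x)\cap e^\perp.$$

For $k\in[h]\cap V$, both $k$ and $h-k$ belong to $T_M(x)\cap V=T_{M\cap V}(x)$. The numbers $\langle e,k\rangle$ and $\langle e,h-k\rangle$ are therefore nonpositive, and their sum is zero. Thus, the approximating vectors found above lie in $e^\perp$, and $M\cap V$ is polyhedric. □

**Corollary 2.1.** Let $X,Y$ be $L^2$-spaces over finite measures, and let $A\in\mathscr L(X,Y)$. Formula (1) holds for all order intervals $L,K$ and all $x\in C$ if and only if there is no nonzero $h\in X$ such that

$$\inf_{y\in Y}\Big(\int_{\{hA^*y\le0\}}|h|+\int_{\{yAh\ge0\}}|Ah|\Big)=0.\tag{6}$$

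In this case, all the sets $C$ are polyhedric.

**Proof.** Regard $H=X\times Y$ as the $L^2$-space of the disjoint union of the two measure spaces. Its order intervals are the sets $L\times K$. Let $V$ be the graph of $A$. Then,

$$V^\perp=\{(A^*y,-y)\mid y\in Y\}.$$

The isomorphism $x\mapsto(x,Ax)$ of $X$ onto $V$ carries $C$ onto $(L\times K)\cap V$, and it turns (1) into statement (a) of Theorem 2.1. Condition (6) says that $(h,Ah)$ is fragile. □

## 3. Two Marginals

Let $(\Omega,\mathscr F,P)$ be a probability space. Let $\mathscr G_1,\mathscr G_2\subset\mathscr F$ be $\sigma$-algebras, and let $E_1,E_2$ be the corresponding conditional expectations. We put

$$X=L^2(\mathscr F),\qquad Y=L^2(\mathscr G_1)\times L^2(\mathscr G_2),\qquad Ax=(E_1x,E_2x),$$

and $\|y\|_1=\|y_1\|_1+\|y_2\|_1$ for $y\in Y$. If $\mathscr G_1,\mathscr G_2$ are generated by the coordinates of a product space, then $Ax$ consists of the marginal densities of the measure $xP$. So $C$ is a set of transport plans, with arbitrary pointwise bounds on the plan and on its marginals.

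Fix a $\sigma$-algebra $\mathscr G_0\subset\mathscr G_1\cap\mathscr G_2$; the trivial one is the main case. For an integrable $w\ge0$ and an integer $m\ge1$, let

$$\omega_m(w):=\sup\sum_i\int_{U_i\cap W_i}w\,dP.$$

The supremum is taken over finite families of pairwise disjoint sets $U_i\in\mathscr G_1$ and pairwise disjoint sets $W_i\in\mathscr G_2$ such that

$$P(U_i\mid\mathscr G_0)+P(W_i\mid\mathscr G_0)\le2/m,\qquad\text{for every }i.\tag{7}$$

We consider the condition

$$\lim_{m\to\infty}\omega_m(1)=0.\tag{8}$$

It says that a fine partition in $\mathscr G_1$ rarely agrees with a fine partition in $\mathscr G_2$. Since the sets $U_i\cap W_i$ are disjoint, (8) implies that $\omega_m(w)\to0$ for every integrable $w\ge0$. Note that (8) involves neither $L$ nor $K$.

**Theorem 3.1.** Let $L=\{x\mid a\le x\le b\}\subset X$ and $K\subset Y$ be order intervals with $C\ne\emptyset$.

(i) If (8) holds, then (1) holds at every $x\in C$, and $C$ is polyhedric.

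(ii) If $b-a\le w$ with $w$ integrable, then, for every $x\in L$ and $m\ge1$,

$$\operatorname{dist}_1(x,C)\le\omega_m(w)+2(m-1)\operatorname{dist}_1(Ax,K).$$

Both parts rest on the next lemma.

**Lemma 3.1.** Let $h\in X$, $z\in Y$, and $\rho:=\|Ah-z\|_1$. There exists $k\in[h]$ such that $Ak\in[z]$ and

$$\|h-k\|_1\le\omega_m(|h|)+2(m-1)\rho,\qquad\text{for every }m\ge1.$$

**Proof.** Let $V$ be the graph of $A$. By weak compactness, we can choose an element $(k,Ak)$ of largest $L^1$-norm in $[(h,z)]\cap V$. Put

$$r:=h-k,\qquad q=(q_1,q_2):=z-Ak.$$

By maximality, $[(r,q)]\cap V=\{0\}$. Moreover, $\|Ar-q\|_1=\rho$.

Fix $m$ and $\epsilon>0$. The elements of $V^\perp$ are the triples $(\phi-\psi,-\phi,\psi)$ with $\phi\in L^2(\mathscr G_1)$ and $\psi\in L^2(\mathscr G_2)$. Hence, Lemma 2.1 gives $\phi,\psi$ such that the sets

$$B_0=\{(\phi-\psi)r\le0\},\qquad B_1=\{\phi q_1\ge0\},\qquad B_2=\{\psi q_2\le0\}$$

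satisfy

$$\int_{B_0}|r|+\int_{B_1}|q_1|+\int_{B_2}|q_2|<\epsilon.\tag{9}$$

Let $F$ be the average of the regular conditional distribution functions of $\phi$ and $\psi$ given $\mathscr G_0$. Define the $\mathscr G_0$-measurable quantiles

$$\tau_i:=\inf\{t\mid F(t)\ge i/m\},\qquad i=1,\ldots,m-1,$$

and put $\tau_0=-\infty$, $\tau_m=\infty$. Since $F(\tau_i-)\le i/m\le F(\tau_i)$, the sets

$$U_i:=\{\tau_{i-1}<\phi<\tau_i\},\qquad W_i:=\{\tau_{i-1}<\psi<\tau_i\},\qquad i=1,\ldots,m,$$

satisfy (7). Let

$$\chi(t):=\sum_{i=1}^{m-1}\big(\operatorname{sgn}(t-\tau_i)-\operatorname{sgn}(-\tau_i)\big).$$

At each point of $\Omega$, this is a nondecreasing integer-valued function of $t$. It vanishes at $t=0$, and its oscillation is $2(m-1)$. The functions $\bar\phi:=\chi(\phi)$ and $\bar\psi:=\chi(\psi)$ are measurable with respect to $\mathscr G_1$ and $\mathscr G_2$, respectively. Therefore,

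$$\int r(\bar\phi-\bar\psi)-\int q_1\bar\phi+\int q_2\bar\psi=\int(E_1r-q_1)\bar\phi-\int(E_2r-q_2)\bar\psi.\tag{10}$$

The right-hand side is at most $2(m-1)\rho$. On the left-hand side, the integrands $r(\bar\phi-\bar\psi)$, $-q_1\bar\phi$, and $q_2\bar\psi$ are nonnegative outside $B_0$, $B_1$, and $B_2$, respectively. From (9), we get

$$\int_{\Omega\setminus B_0}|r|\,|\bar\phi-\bar\psi|\le2(m-1)\rho+2m\epsilon.$$

Consider a point outside $B_0$; there, $\phi\ne\psi$. If some $\tau_i$ lies in the closed interval with endpoints $\phi$ and $\psi$, then $|\bar\phi-\bar\psi|\ge1$. Otherwise, the point belongs to one of the sets $U_i\cap W_i$. Since $|r|\le|h|$, it follows that

$$\|r\|_1\le\epsilon+\omega_m(|h|)+2(m-1)\rho+2m\epsilon.$$

We conclude by letting $\epsilon\to0$. □

**Proof of Theorem 3.1.** (i) We verify statement (c) of Theorem 2.1 for the graph of $A$. Let $h\in X$, and let $u$ be a positive measurable function on the disjoint union of the three measure spaces. Let $(h_n,z_n)$ be the truncation of $(h,Ah)$ at $\pm nu$. Then,

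$$h_n\to h,\qquad\|Ah_n-z_n\|_1\to0.$$

Lemma 3.1 gives $k_n\in[h_n]$ with $Ak_n\in[z_n]$ and

$$\limsup_n\|h_n-k_n\|_1\le\omega_m(|h|),\qquad\text{for every }m.$$

By (8), $k_n\to h$ in $L^1$. Since $|k_n|\le|h|$, the convergence also holds in $X$. The vectors $(k_n,Ak_n)$ lie in $[(h,Ah)]$ and are bounded by $nu$, as required.

(ii) Take $x_0\in C$. Let $y\in K$ be the truncation of $Ax$ at the bounds of $K$, so that

$$\|Ax-y\|_1=\operatorname{dist}_1(Ax,K).$$

Apply Lemma 3.1 to $h=x-x_0$ and $z=y-Ax_0$. The function $x_0+k$ lies between $x_0$ and $x$, and its image lies between $Ax_0$ and $y$. Hence $x_0+k\in C$. Since $|h|\le w$, the estimate follows. □

**Proposition 3.1.** If $\mathscr G_1$ and $\mathscr G_2$ are conditionally independent given $\mathscr G_0$, then $\omega_m(1)\le1/m$. Condition (8) also holds, with $\mathscr G_0$ trivial, in each of the following cases:

(a) $\mathscr G_1,\mathscr G_2$ are generated by two random elements whose joint law is absolutely continuous with respect to the product of their laws;

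(b) $E_1:L^2(\mathscr G_2)\to L^2(\mathscr G_1)$ is compact;

(c) $E_1:L^2(\mathscr G_2)\to L^p(\mathscr G_1)$ is bounded for some $p>2$.

**Proof.** Write $\alpha_i=P(U_i\mid\mathscr G_0)$ and $\beta_i=P(W_i\mid\mathscr G_0)$. From (7) and disjointness,

$$\sum_i\alpha_i\beta_i\le\sum_i\Big(\frac{\alpha_i+\beta_i}{2}\Big)^2\le\frac1m,\qquad\sum_i\sqrt{\alpha_i\beta_i}\le1.$$

The first inequality gives the first assertion. From now on, $\mathscr G_0$ is trivial.

In case (a), let $f$ be the density of the joint law. For every $\lambda>0$,

$$\omega_m(1)\le\lambda/m+\int\max(f-\lambda,0),$$

where the integral is taken with respect to the product law. Let $m\to\infty$, and then $\lambda\to\infty$.

In case (b), the operator is within $\epsilon$ in norm of a finite-rank operator whose kernel is bounded by some $\lambda$. Hence,

$$P(U_i\cap W_i)=\langle1_{U_i},E_11_{W_i}\rangle\le\lambda\alpha_i\beta_i+\epsilon\sqrt{\alpha_i\beta_i},$$

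and $\omega_m(1)\le\lambda/m+\epsilon$.

In case (c), let $\lambda$ be the norm of the operator. By Hölder's inequality,

$$P(U_i\cap W_i)\le\lambda\alpha_i^{1-1/p}\beta_i^{1/2},$$

so that $\omega_m(1)\le\lambda(2/m)^{1/2-1/p}$. □

For example, let $(\xi_n,\eta_n)$ be independent jointly Gaussian pairs of standard variables, with correlations at most $\theta\in(0,1)$ in absolute value. Let $\mathscr G_1$ and $\mathscr G_2$ be generated by $(\xi_n)$ and $(\eta_n)$. By Nelson's hypercontractivity theorem (Ref. 17), (c) holds with $p=1+\theta^{-2}$. The joint law is singular with respect to the product law if the correlations are not square summable.

We can now give substitutes for (3) and (2) that need no qualification.

**Corollary 3.1.** Let $\mathscr G_1,\mathscr G_2$ be conditionally independent given $\mathscr G_0$. Let $L,K$ be order intervals, let $L$ have width at most one, and let $C\ne\emptyset$. Then,

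$$\operatorname{dist}_1(x,C)\le\sqrt{8\operatorname{dist}_1(Ax,K)},\qquad x\in L.\tag{11}$$

Moreover, for every $e\in L^\infty$ and $c>0$,

$$0\le\min\{\sigma_L(e-A^*e')+\sigma_K(e')\mid\|e'\|_\infty\le c\|e\|_\infty\}-\sigma_C(e)\le\frac{2\|e\|_\infty}{c}.\tag{12}$$

**Proof.** Let $\rho=\operatorname{dist}_1(Ax,K)$. By Theorem 3.1(ii) and Proposition 3.1,

$$\operatorname{dist}_1(x,C)\le1/m+2(m-1)\rho.$$

If $\rho>0$, the choice $m=\lceil(2\rho)^{-1/2}\rceil$ gives (11). If $\rho=0$, then $x\in C$.

To prove (12), we may assume that $\|e\|_\infty=1$. The function

$$\langle e,x\rangle-\langle e',Ax-y\rangle$$

is affine in $(x,y)\in L\times K$. It is affine and weakly continuous in $e'$, which ranges over a weakly compact convex subset of $Y$. By the minimax theorem (Ref. 18), the minimum in (12) is attained and equals

$$\sup_{x\in L,\ y\in K}\big(\langle e,x\rangle-c\|Ax-y\|_1\big).\tag{13}$$

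This number is at least $\sigma_C(e)$. By (11), it is at most

$$\sigma_C(e)+\sup_{\rho\ge0}\big(\sqrt{8\rho}-c\rho\big)=\sigma_C(e)+2/c.\qquad□$$

**Remark 3.1.** We return to example (4). For $0<\delta\le1/2$, let

$$x_\delta(s,t):=\operatorname{sgn}(t-s)1_{\{|t-s|<\delta\}}\in L.$$

Direct integration gives

$$\|x_\delta\|_1=\|x_\delta\|_X^2=2\delta-\delta^2,\qquad\|Ax_\delta\|_1=2\delta^2,\qquad\|Ax_\delta\|_Y^2=4\delta^3/3.$$

Since $C=\{0\}$, the exponent $1/2$ in (11) cannot be increased. Also, (3) fails in every neighborhood of $0$, and hence (2) fails.

Let $e=\operatorname{sgn}(t-s)$ and $c\ge1/2$. Taking $\delta=1/(2c+1)$ in (13), we see that the difference in (12) is at least $1/(2c+1)$. So the order $1/c$ is optimal as well.

Finally, $e\in N_C(0)$, but $e$ has no multiplier. Indeed, if $e-A^*y\in N_L(0)$ for some $y\in Y$, then

$$2\delta-\delta^2=\langle e,x_\delta\rangle\le\langle y,Ax_\delta\rangle=O(\delta^{3/2}),$$

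which is impossible.

**Corollary 3.2.** Assume (8).

(i) Every $h\in\ker A$ is a limit in $X$ of bounded functions $k\in\ker A$ with $|k|\le|h|$.

(ii) Let $L,K$ be order intervals with $C\ne\emptyset$. Let $\Pi$ denote metric projection, let $e\in X$, and put $x=\Pi_C(e)$. Then, for every $v\in X$,

$$\lim_{t\downarrow0}\frac{\Pi_C(e+tv)-x}{t}=\Pi_S(v),\qquad S:=T_L(x)\cap A^{-1}(T_K(Ax))\cap(e-x)^\perp.$$

**Proof.** Part (i) is statement (c) of Theorem 2.1 for the vector $(h,0)$ of the graph of $A$, with $u=1$. For a polyhedric set $C$ in a Hilbert space, the limit in (ii) exists and equals the projection of $v$ on $T_C(x)\cap(e-x)^\perp$; see Refs. 5–6. It remains to apply Theorem 3.1(i). □

By (i), the directions $k$ of the linear families $(1+tk)P$ with fixed marginals are dense among all square-integrable functions with zero conditional means. Part (ii), with $L$ the positive cone and $K=\{(1,1)\}$, gives the directional derivative of the quadratically regularized transport plan with respect to an arbitrary cost in $L^2$.

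**Remark 3.2.** Some assumption on the law $P$ is necessary. Let $\Omega=[0,1)\times\{0,1\}$, with the uniform probability. Let $\mathscr G_1$ and $\mathscr G_2$ be generated by

$$(s,j)\mapsto s,\qquad(s,j)\mapsto s+j\theta\pmod1,$$

where $\theta$ is irrational. This configuration is familiar from Ref. 19. If $Ah=0$, then $h(s,1)=-h(s,0)$, and $h(\cdot,0)$ is invariant under the rotation by $\theta$. By ergodicity, $\ker A$ is spanned by $(-1)^j$.

Let $L$ be the positive cone, $x(s,j)=s$, and $K=\{Ax\}$. Then $C=\{x\}$, while $T_L(x)=X$. Thus, (1) fails.

## 4. Several Marginals

Let $X=L^2([0,1]^d)$, with Lebesgue measure. Let $F_1,\ldots,F_N$ be subsets of $\{1,\ldots,d\}$, none of which is contained in another. Let $E_j$ denote integration over the variables whose indices are not in $F_j$. We put

$$Y=\prod_{j=1}^NL^2([0,1]^{F_j}),\qquad Ax=(E_1x,\ldots,E_Nx).$$

**Theorem 4.1.** The following statements are equivalent:

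(a) formula (1) holds for all order intervals $L,K$ and all $x\in C$;

(b) there exists a function $\kappa$, with $\kappa(\rho)\to0$ as $\rho\downarrow0$, such that

$$\operatorname{dist}_1(x,C)\le\kappa(\operatorname{dist}_1(Ax,K)),\qquad x\in L,$$

for all order intervals $L,K$ such that $C\ne\emptyset$ and $L$ has width at most one;

(c) $N\le2$.

If they hold, then the sets $C$ are polyhedric, and one may take $\kappa(\rho)=\sqrt{8\rho}$.

The case $N\ge3$ requires a discrete construction. Let $Z$ be a set of $N$-tuples. A *line in direction* $j$ is the set of all elements of $Z$ having prescribed entries in all positions other than $j$.

**Lemma 4.1.** For every $N\ge3$, there exist a set $Z$ of $N$-tuples with finite lines, a partition of $Z$ into nonempty levels $Z_0,Z_1,\ldots$ of bounded cardinality, and a function $\gamma:Z\to\mathbf R\setminus\{0\}$ such that:

(i) $|\gamma|\le2^{1-n}$ on $Z_n$;

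(ii) the functions on $Z$ whose sum over every line is zero are exactly the multiples of $\gamma$.

**Proof.** First, let $N=3$. We build a polygonal complex with vertices $v_{n,i}$, where $n\ge0$ and $i$ is an integer modulo 3. Its oriented edges are the ring edges $v_{n,i}\to v_{n,i+1}$ and the spokes $v_{n+1,i}\to v_{n,2i}$. Its oriented faces are the triangle $\Delta=(v_{0,0},v_{0,1},v_{0,2})$ and the pentagons

$$\Phi_{n,i}=(v_{n,2i},\ v_{n,2i+1},\ v_{n,2i+2},\ v_{n+1,i+1},\ v_{n+1,i}).$$

For each $n$, the three pentagons form a Möbius band. Its core is the $n$th ring, and its boundary is the next ring.

Let $Z$ be the set of triples $(v,f,\Phi)$ in which $v$ is a vertex of the edge $f$, and $f$ is an edge of the face $\Phi$. The level $Z_n$ consists of the triples with $\Phi=\Phi_{n,i}$ for some $i$. We add the triples with $\Phi=\Delta$ to $Z_0$. By $[f:v]$ and $[\Phi:f]$, we denote the usual incidence numbers.

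Each line in one of the first two directions has two elements. These lines join the triples of a given face into a single cycle. Hence, a function has zero sums in the first two directions exactly when it has the form

$$(v,f,\Phi)\mapsto c_\Phi[\Phi:f][f:v].$$

Its sums in the third direction vanish exactly when

$$\sum_\Phi c_\Phi[\Phi:f]=0,\qquad\text{for every edge }f.\tag{14}$$

A spoke belongs to two pentagons of the same band, with opposite signs. So (14) forces the three pentagons of the $n$th band to have a common coefficient $c_n$.

An edge of the $n$th ring occurs with sign $+1$ in two pentagons of the $n$th band. It also occurs with sign $-1$ in one pentagon of the preceding band if $n\ge1$, and with sign $+1$ in $\Delta$ if $n=0$. Thus, the remaining equations in (14) are

$$2c_n=c_{n-1}\quad(n\ge1),\qquad2c_0+c_\Delta=0.$$

Their solutions are the multiples of $c_n=2^{-n}$, $c_\Delta=-2$. This solution defines $\gamma$.

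For $N>3$, replace $Z$ by $Z\times\{-1,1\}^{N-3}$, and $\gamma$ by $\gamma(z_1,z_2,z_3)z_4\cdots z_N$. Zero sums in the new directions mean precisely that the function is odd in each new variable. Hence, (i) and (ii) remain true. □

**Proof of Theorem 4.1.** Let $N=2$. The $\sigma$-algebras generated by the variables in $F_1$ and in $F_2$ are conditionally independent given the variables in $F_1\cap F_2$. So Theorem 3.1, Proposition 3.1, and Corollary 3.1 give (a), (b), and the last assertion. If $N=1$, apply the same results with $\mathscr G_0=\mathscr G_1=\mathscr G_2$, leaving the second marginal unconstrained.

Let $N\ge3$, and take $Z,\gamma$ from Lemma 4.1. For $l=1,\ldots,d$, define

$$\pi_l(z):=(z_j)_{j:\ l\notin F_j},\qquad z\in Z.$$

If $l\in F_j$, then $\pi_l(z)$ does not involve $z_j$. For each $i\ne j$, there exists $l\in F_j\setminus F_i$, and then $\pi_l(z)$ involves $z_i$. Consequently,

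$$\pi_l(z)=\pi_l(z')\ \text{ for all }l\in F_j\quad\Longleftrightarrow\quad z_i=z_i'\ \text{ for all }i\ne j.\tag{15}$$

For each $l$, assign pairwise disjoint subintervals $I_l(\cdot)$ of $[0,1]$ to the distinct values of $\pi_l$. A value that first occurs on the level $Z_n$ receives an interval of length $\delta(n+1)^{-2}$. This is possible for small $\delta>0$, because the levels have bounded cardinality.

By (15), the boxes

$$Q_z:=\prod_{l=1}^dI_l(\pi_l(z)),\qquad z\in Z,$$

are pairwise disjoint. For $z\in Z_n$, the volume $|Q_z|$ is at least $\delta^d(n+1)^{-2d}$. Hence, the function

$$h:=\sum_{z\in Z}\frac{\gamma(z)}{|Q_z|}1_{Q_z}$$

is bounded. Multiplying $\gamma$ by a constant, we arrange that $|h|\le1$.

Fix $j$ and $z$, and consider the cylinder

$$\Gamma:=\{s\in[0,1]^d\mid s_l\in I_l(\pi_l(z))\text{ for all }l\in F_j\}.$$

By (15), it contains $Q_{z'}$ if $z'$ lies on the line through $z$ in direction $j$, and it is disjoint from $Q_{z'}$ otherwise. On $\Gamma$, the marginal $E_jh$ equals the sum of $\gamma$ over this line, divided by $|\Gamma|$. Outside all such cylinders, $E_jh$ vanishes. Therefore, $Ah=0$.

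Conversely, let $k\in[h]$ and $Ak=0$. The integral of $k$ over each cylinder $\Gamma$ is zero. By Lemma 4.1(ii), there exists a number $\lambda$ such that

$$\int_{Q_z}k=\lambda\gamma(z),\qquad z\in Z.\tag{16}$$

Since $k$ has constant sign on each box and vanishes outside the boxes, $\lambda=0$ implies $k=0$.

Let $K=\{0\}$. Let $h'$ equal $h/(n+1)$ on the boxes of level $n$, and zero elsewhere. For $L=[h']$ and $k\in C$, equation (16) gives $|\lambda|\le1/(n+1)$ for every $n$. Thus $C=\{0\}$. By (5), however, $h\in T_L(0)\cap\ker A$. So (a) fails.

Finally, let $h_n$ equal $h$ on the boxes of level at most $n$, and zero elsewhere. For $L=[h_n]$, equation (16) again gives $C=\{0\}$. This interval has width at most one, and

$$\operatorname{dist}_1(h_n,C)\to\|h\|_1>0,\qquad\|Ah_n\|_1=\|A(h_n-h)\|_1\to0.$$

So (b) fails too. □

**Remark 4.1.** After adding the constant function 1, the counterexamples become sets of probability densities with uniform marginals. They use both lower and upper bounds on the density. Theorem 4.1 makes no assertion about the positive cone alone when $N\ge3$.
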